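# A NOTE ON THE OPTIMAL RATE AND THE LIMITING DISTRIBUTION OF THE CHOI–BULGREN ESTIMATOR FOR KERNELS OF INTEGER ORDER

Claude

*Autonomous unpublished manuscript*

## Summary

The Choi–Bulgren estimator \(\hat G_n\) of a mixing distribution function (d.f.) \(G\) minimizes a Cramér–von Mises distance, and Henna [8] proved that it is consistent. We study it for identifiable families, on a compact parameter interval, whose d.f.'s are smooth apart from a jump of the \(k\)th derivative at \(x=\theta\). The Laplace family is an example with \(k=2\).

If the component densities are positive and satisfy a tail condition, we show that \(\hat G_n\) attains, uniformly over all \(G\), the minimax rates \(n^{-k/(2k+1)}\) for the mixture in total variation and \(n^{-1/(2k+1)}\) for \(G\) in Wasserstein distance. The size of the minimized distance can only guarantee these rates with \(2k+2\) in place of \(2k+1\).

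Without the positivity and tail conditions, we obtain the limiting distribution of \(\hat G_n(\theta_0)\) at an interior point where \(G\) has a continuous positive density and the mixture density is positive. Up to an explicit scale factor, the limit depends only on \(k\).

## 1. Estimator \(\hat G_n\) and assumptions on the kernel

Let \(\{F_\theta:\theta\in\Theta\}\) be a known family of continuous d.f.'s, where \(\Theta\) is a compact interval. For a d.f. \(H\) on \(\Theta\), put \(P_H=\int F_\theta\,dH(\theta)\), and let \(p_H\) be its density where this exists. Let \(F_n\) be the empirical d.f. of a sample \(X_1,\dots,X_n\) from \(P_G\). The estimator \(\hat G_n\) of Choi and Bulgren [2] is any measurably chosen d.f. with at most \(n\) atoms which minimizes
\[
S_n(H)=\int (P_H-F_n)^2\,dF_n .
\]

Let \(k\ge1\) be an integer, and let \(N\) be a compact interval containing \(\Theta\) in its interior. We always assume the following two conditions.

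**(A)** There are \(A,B\in C^\infty(N\times N)\), with \(a(x)=A(x,x)\ne0\) on \(N\), such that
\[
F_\theta(x)=A(x,\theta)\frac{(x-\theta)_+^k}{k!}+B(x,\theta)\qquad(x\in N,\ \theta\in\Theta).
\]
The functions \(\theta\mapsto F_\theta(x)\), \(x\notin N\), are bounded in \(C^{k+2}(\Theta)\).

**(B)** \(P_H=P_{H'}\) implies \(H=H'\).

Theorem 1 needs one more condition.

**(C)** \(F_\theta\) has a density \(f_\theta\). The function \(f_*=\inf_\theta f_\theta\) is positive, and bounded away from zero on \(N\). Moreover,
\[
\int_{N^c}\|\theta\mapsto f_\theta(x)\|^2_{C^{k+1}(\Theta)}\,\frac{dx}{f_*(x)}<\infty .
\]

For example, (A) and (B) hold for the location family generated by a linear combination, with nonzero coefficients, of \(k\) independent exponential variables. This includes the Laplace law and the gamma law of shape \(k\). Condition (C) holds if the coefficients take both signs. Conditions (A) and (B) also hold for \(F_\theta(x)=1-(1-x/\theta)_+^k\), \(x\ge0\), with \(\Theta\subset(0,\infty)\), whose mixtures have \(k\)-monotone densities. Singularities of non-integer order and smooth kernels, such as the normal one, are not treated here.

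In [8], consistency is proved by passing from the smallness of \(S_n(\hat G_n)\) to that of \(\sup|P_{\hat G_n}-P_G|\), and then inverting the mixing operator. This route cannot give a rate for \(G\) better than \(n^{-1/(2k+2)}\); see the remark after Theorem 1. The same loss appears in the work of Gerber, Jiang, Polyanskiy and Sun [6]. For densities of Sobolev smoothness \(\beta\) on the line, they obtain the exponent \(\beta/(2\beta+2)\) for estimators minimizing the sup or \(L^2\) distance between d.f.'s. They show that their comparison inequality is sharp, and they approach \(\beta/(2\beta+1)\) by changing the distance with \(n\). Theorem 1 shows that, under (A)–(C), the exact minimizer of \(S_n\) suffers no such loss, not even a logarithmic one.

For location families, the minimax Wasserstein rate \(n^{-1/(2k+1)}\) was found by Dedecker, Fischer and Michel [3], using a kernel estimator with a tuned bandwidth. For Laplace mixtures, Scricciolo [11] obtained slower rates for the maximum likelihood estimator, and Rousseau and Scricciolo [10] obtained the optimal rate up to logarithms for Bayes procedures. Pointwise limit laws were given for an isotonic inverse estimator with \(k=1\) in [5], for convex densities in [7], and for \(k\)-monotone densities, subject to a conjecture on spline interpolation, in [1]. Those papers concern other estimators. Theorem 2 gives the limit law of \(\hat G_n\) for every \(k\), through a process modelled on those of [1] and [7].

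The main step is Lemma 4. It shows that the effect of the sampling error on the fit decays exponentially in a distance determined by the atoms of \(\hat G_n\). It is an energy inequality of Caccioppoli type, and its conclusion resembles the decay of spline projections in [4].

## 2. Localization of the error of \(\hat G_n\)

Put
\[
m=k+1,\qquad \sigma=n^{-1/2},\qquad h=n^{-1/(2k+1)},\qquad\text{so that }\sigma=h^{m-1/2},
\]
and
\[
\xi=F_n-P_G,\qquad \Delta=P_{\hat G_n}-P_G,\qquad r=\Delta-\xi,\qquad K=1+\|\xi\|/\sigma .
\]
Here \(\|\cdot\|\) is the sup norm, and \(\|\cdot\|_I\) will be the sup norm on \(I\). By the Dvoretzky–Kiefer–Wolfowitz inequality, every moment of \(K\) is bounded. We write \(D\) for differentiation, \([f]_J=\inf_c\|f-c\|_{L^2(J)}\), and \(\lesssim,\asymp\) for inequalities up to nonrandom constants independent of \(n\). We may suppose that \(n\) is large.

The curve \(\theta\mapsto(F_\theta(X_i))_{i\le n}\) is compact and connected. By Fenchel's form of Carathéodory's theorem, each point of its convex hull is a mixture of \(n\) of its points. Hence \(\hat G_n\) minimizes \(S_n\) over all d.f.'s on \(\Theta\). In particular, \(\int r^2dF_n\le K^2\sigma^2\). Differentiating \(S_n\) towards a point mass, as is done for the likelihood in [9], we find that
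\[
v(\theta)=\int(F_\theta-P_{\hat G_n})\,r\,dF_n
\]
is nonnegative. Since \(\int v\,d\hat G_n=0\),
\[
v\ge0\text{ on }\Theta,\qquad v=0\text{ at the atoms of }\hat G_n. \tag{1}
\]

The first lemma sharpens, for \(\hat G_n\), Lemma 2 of [8].

**Lemma 1.** *Outside an event of probability \(O(1/n)\), uniformly in \(G\), we have \(\int\Delta^2dP_G\lesssim K^2\sigma^2\). For fixed \(G\), \(\|\Delta\|=o_P(n^{-1/3})\).*

**Proof.** Write \(|\cdot|_G\) for the norm of \(L^2(P_G)\). If \(\|P_H-P_G\|=\delta\), then monotonicity and continuity give, as in [8], an interval of \(P_G\)-measure \(\delta/2\) on which \(|P_H-P_G|\ge\delta/2\). Thus
\[
\|P_H-P_G\|^3\le8|P_H-P_G|_G^2 . \tag{2}
\]
Divide the line into \(M=\lceil n^{3/4}\rceil\) intervals of equal \(P_G\)-measure. By Bernstein's inequality, outside an event of probability \(O(1/n)\), each has empirical measure within \(n^{-1/9}/M\) of \(1/M\). The variation of \((P_H-F_n)^2\) is at most \(4\|P_H-F_n\|\). So, for all \(H\),
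\[
\big|S_n(H)-|P_H-F_n|_G^2\big|\le n^{-1/9}|P_H-F_n|_G^2+8\|P_H-F_n\|/M. \tag{3}
\]
It follows that \(|\Delta|_G^2\lesssim K^2\sigma^2+|\Delta|_G^{2/3}/M\). Since \(M^{-3/2}\le\sigma^2\), the first assertion follows.

Let \(\mathcal C\) be the closure of the convex set \(\{P_H-P_G\}\) in \(L^2(P_G)\), and let \(\Pi\) be the projection on \(\mathcal C\). We have \(|\Pi\xi|_G\le K\sigma\). Apply (2) and (3) to \(\hat G_n\) and to d.f.'s \(H\) for which \(P_H-P_G\) approaches \(\Pi\xi\). This gives \(|\Delta-\xi|_G^2\le|\Pi\xi-\xi|_G^2+o_P(\sigma^2)\), and hence \(|\Delta-\Pi\xi|_G=o_P(\sigma)\).

Now \(\sqrt n\,\Pi\xi\) is the projection of the tight sequence \(\sqrt n\,\xi\) on \(\sqrt n\,\mathcal C\). These convex sets increase, so the projections, which are 1-Lipschitz, converge pointwise. Therefore \(\sqrt n\,\Delta\) is tight in \(L^2(P_G)\). Consequently the integral of \(n\Delta^2\) over the interval used in (2), whose measure tends to zero, is \(o_P(1)\). Thus \(n\|\Delta\|^3=o_P(1)\). ∎

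For a signed measure \(\mu\) on \(\Theta\) of total mass zero, put
\[
\Delta_\mu=\int F_\theta\,d\mu(\theta),\qquad U_\mu(x)=\int\frac{(x-\theta)_+^k}{k!}\,d\mu(\theta).
\]
Then \(D^mU_\mu=\mu\). Extend a function \(\phi\in C^m(\Theta)\) to one with compact support inside \(N\). Integration by parts gives
\[
\Big|\int\phi\,d\mu\Big|\lesssim\|\phi\|_{C^m(\Theta)}\|U_\mu\|_{L^1(N)} . \tag{4}
\]

**Lemma 2.** *Let \(x_0=\min N\) and \(B_\mu=\int B(\cdot,\theta)\,d\mu(\theta)\). There are smooth kernels \(V,V_1\) such that, on \(N\),*
\[
\Delta_\mu(x)=a(x)U_\mu(x)+\int_{x_0}^xV(x,t)U_\mu(t)\,dt+B_\mu(x), \tag{5}
\]
\[
U_\mu(x)=\frac{\Delta_\mu(x)}{a(x)}+\int_{x_0}^xV_1(x,t)\Delta_\mu(t)\,dt+s_\mu(x). \tag{6}
\]
*If \(f\) is a positive integrable function, bounded away from zero on \(N\), then*
\[
\|s_\mu\|_{C^{m+1}(N)}\lesssim\|U_\mu\|_{L^2(N)}\lesssim\|\Delta_\mu\|_{L^2(f\,dx)} . \tag{7}
\]

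**Proof.** For a smooth \(V\), we have
\[
(-\partial_t)^m\{A(x,t)(x-t)_+^k/k!\}=a(x)\delta_x+V(x,t)1\{t<x\}. \tag{8}
\]
This gives (5). Solving this Volterra equation by its resolvent gives (6), with \(s_\mu=-B_\mu/a-\int_{x_0}^xV_1B_\mu\,dt\). The first inequality in (7) follows from (4).

If the second fails, there are \(\mu_l\) with \(\|U_{\mu_l}\|_{L^2(N)}=1\) and \(\Delta_{\mu_l}\to0\) in \(L^2(f\,dx)\). Along a subsequence, \(s_{\mu_l}\to s\) in \(C^m(N)\), and so \(U_{\mu_l}\to s\) in \(L^2(N)\). The limit vanishes to the left of \(\Theta\) and is a polynomial of degree less than \(k\) to the right. Hence \(\mu=s^{(m)}dx\) is a signed measure on \(\Theta\) of mass zero, with \(U_\mu=s\). Using (5) on \(N\) and (4) outside \(N\), we get \(\Delta_\mu=0\). By (B), \(\mu=0\), which contradicts \(\|s\|_{L^2(N)}=1\). ∎

From now on \(U=U_{\hat G_n-G}\) and \(p=p_G\). By (A), \(p\) is bounded and of bounded variation on \(N\), uniformly in \(G\). We treat two cases together.

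*Case I.* Condition (C) holds and \(I=\Theta\). All constants are independent of \(G\), and we discard events of probability \(O(1/n)\).

*Case II.* \(G\) is fixed and has a continuous positive density \(g\) near an interior point \(\theta_0\) of \(\Theta\), and \(p(\theta_0)>0\). We take for \(I\) a small compact interval around \(\theta_0\). On it, \(p\) is Lipschitz and positive. We discard events of probability \(o(1)\).

In both cases \(\|\Delta\|_{L^2(I)}\lesssim K\sigma\). Move the part of the integral in (6) that lies to the left of \(I\) into the last term. Then, on \(I\),
\[
U=\Delta/a+R+s,\qquad R(x)=\int_{\min I}^xV_1(x,t)\Delta(t)\,dt . \tag{9}
\]
By Lemmas 1 and 2, \(\|U\|_{L^2(N)}+\|s\|_{C^m(I)}\lesssim K\sigma\) in Case I, and \(\|s\|_{C^m(I)}=o_P(h)\) in Case II.

For \(i=0,1\) and small \(t>0\), we have the interpolation inequality
\[
\|\Delta^{(i)}\|_I\lesssim t^{-i-1/2}\|\Delta\|_{L^2(I)}+t^{k-i}\|\Delta^{(k)}\|_I .
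\]
By (A), \(\partial_x^kF_\theta(x)\) is \(a(x)1\{\theta<x\}\) plus a continuous function. So \(\|\Delta^{(k)}\|_I\lesssim1\), and in Case II this norm is \(o_P(1)\) by the consistency theorem of [8]. Take \(t=h\) in Case I, and take for \(t\) an arbitrarily large multiple of \(h\) in Case II. We obtain the following for
\[
\varepsilon=L^2h^{-k}\big(\|r\|_I+K\sigma+h\|\Delta'\|_I\big).
\]
In Case I, we put \(L=1\) and have \(\varepsilon\lesssim K\). In Case II, we can choose a nonrandom \(L\to\infty\), with \(L\le\log n\), such that \(\varepsilon=o_P(1)\).

To handle the discrete weight \(dF_n\), we smooth at the scale \(\tau=Lh^{2k}=L/(nh)\). Let \(\kappa\) be the uniform density on \([-\tau,\tau]\), and let \(I_\tau\) be \(I\) shortened by \(\tau\) at each end. On \(I_\tau\), put
\[
w=\kappa*v,\qquad p_n=\kappa*dF_n,\qquad \bar p=\kappa*p,\qquad \pi_n=a^2p_n .
\]
By Bernstein's inequality on a grid, we may assume that \(\xi\) oscillates by \(O(\sigma\sqrt{\tau\log n})=o(h^m)\) on every subinterval of \(N\) of length \(2\tau\). Then \(p_n-\bar p\to0\) uniformly, and \(\pi_n\asymp1\). For an interval \(J\subset I_\tau\), let
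\[
\beta(J)=\sigma^{-1}[\xi]_J+\|p_n-\bar p\|_{L^2(J)} .
\]
For \(l\ge0\), let \(J_{l,i}=[i2^lh,(i+2)2^lh]\cap I_\tau\). The moment bounds for binomial variables and Minkowski's inequality give, for each fixed \(\nu\ge2\),
\[
\{E\beta(J_{l,i})^\nu\}^{1/\nu}\lesssim2^lh . \tag{10}
\]

**Lemma 3.** (a) *On \(I_\tau\), we have \(\|w^{(m)}\|_{L^2}\lesssim K\sigma\) and \((-D)^mw=\pi_n(U-s-\eta)\), where, for intervals \(J\subset I_\tau\) with \(|J|\gtrsim h\),*
\[
[\eta]_J\lesssim(K+\varepsilon)\sigma\{|J|+\beta(J)+|J|^{1/2}\operatorname{Var}(\bar p;J)\}. \tag{11}
\]
*Here \(\operatorname{Var}\) denotes total variation.*

(b) *\(|w-v|\lesssim\varepsilon h^{2m+1}\) on \(I_\tau\).*

(c) *If \(\ell\ge h\) and \([x-\ell,x+\ell]\subset I_\tau\) contains \(\lceil m/2\rceil\) atoms of \(\hat G_n\), then*
\[
|w^{(i)}(x)|\lesssim\ell^{m-i}\Big(\frac1\ell\int_{x-\ell}^{x+\ell}|w^{(m)}|+\varepsilon h^m\Big)\qquad(0\le i\le k).
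\]

**Proof.** By (A) and (8), in the interior of \(\Theta\),
\[
(-D)^mv=a\,r\,dF_n+q\,d\theta,\qquad q(\theta)=\int Q(x,\theta)r(x)\,dF_n(x), \tag{12}
\]
where \(Q(x,\cdot)\) is uniformly bounded and uniformly Lipschitz on each side of \(x\). Hence \(|q|\lesssim K\sigma\). On a subinterval \(J\) of \(I\) with \(|J|\ge\tau\),
\[
\operatorname{osc}_Jq\lesssim K\sigma|J|+\int_J|r|\,dF_n\lesssim\min\{K\sigma|J|^{1/2},\ \varepsilon h^k|J|\}. \tag{13}
\]
Convolve (12) with \(\kappa\). The bound for \(w^{(m)}\) follows from \((\kappa*|r|dF_n)^2\le p_n\,(\kappa*r^2dF_n)\). Also \(\kappa*(ar\,dF_n)=arp_n+E_n\), where
\[
|E_n|\lesssim\tau(\|r\|_I+\|\Delta'\|_I)+o(h^m)\lesssim(\varepsilon+o(1))h^m .
\]
By (9), the equation in (a) holds with
\[
\eta=\xi/a+R-(\kappa*q+E_n)/\pi_n . \tag{14}
\]
We have \([\xi/a]_J\lesssim[\xi]_J+K\sigma|J|\) and \(\|R'\|_{L^2(I)}\lesssim K\sigma\). Replacing \(p_n\) by \(\bar p\) in the term containing \(q\) changes it by \(O(K\sigma|p_n-\bar p|)\). These facts, (13) and \(h^m\lesssim\sigma|J|^{1/2}\) give (11).

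On intervals of length \(2\tau\), both \(v^{(k)}\) and \(v'\) oscillate by \(O(\tau(\|r\|_I+K\sigma))\). For \(v^{(k)}\) this follows from (12), and for \(v'\) when \(k\ge2\) it follows from \(|v''|\lesssim K\sigma\). Since \(\kappa\) is symmetric,
\[
|w-v|\lesssim\varepsilon h^{5k}\le\varepsilon h^{2m+1},\qquad |w^{(k)}-v^{(k)}|\lesssim\varepsilon h^{3k}\le\varepsilon h^{m+1}.
\]
The first inequality is (b).

By (1), the atoms in (c) are zeros and local minima of \(v\). If \(k\ge2\), then \(v'\) has at least \(2\lceil m/2\rceil-1\ge k\) distinct zeros in the interval. By Rolle's theorem, each \(v^{(i)}\) with \(i<k\) vanishes there, and \(v^{(k-1)}\) vanishes twice. If \(k=1\), then \(v'(\theta-)\le0\le v'(\theta+)\) at the atom. In either case, \(|v^{(i)}|\lesssim\ell^{k-i}\operatorname{osc}v^{(k)}\) on the interval, one-sided limits being included in the oscillation. This oscillation is at most \(\int_{x-\ell}^{x+\ell}|w^{(m)}|+O(\varepsilon h^{m+1})\). Averaging over \([x-\tau,x+\tau]\) gives (c). ∎

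Define \((\tilde U,\tilde G,\tilde\eta)\) to be \((U,G,\eta+s)\) in Case I, and to be \((U-s,\ G+s^{(m)}dx,\ \eta)\) on \(I\) in Case II. In both cases
\[
(-D)^mw=\pi_n(\tilde U-\tilde\eta),\qquad D^m\tilde U=\tilde\mu:=\hat G_n-\tilde G,\qquad \tilde G\text{ is a positive measure}, \tag{15}
\]
and \(\tilde\eta\) satisfies (11).

We now divide the line according to the atoms. Let \(z(x)\) be the distance from \(x\) to the \(\lceil m/2\rceil\)th nearest atom of \(\hat G_n\), with \(z=\infty\) if there is none. Let \(\rho(x)\) be the distance to the nearer endpoint of \(I\). The function
\[
\ell(x)=\max\{h,\ \min(z(x),\rho(x)/2)\}
\]
is 1-Lipschitz. Take consecutive intervals \(J_j\), \(j\in\mathbb Z\), called blocks, with \(\int_{J_j}dx/\ell=1/10\). Put \(\ell_j=|J_j|\) and \(J_j^+=J_{j-1}\cup J_j\cup J_{j+1}\). Since \(|(\log\ell)'|\le1/\ell\), for \(x\in J_j^+\) we have
\[
\ell_j\asymp\ell(x),\qquad |J_j^+|<\ell(x)/2,\qquad \ell_i/\ell_j\lesssim e^{|i-j|/10}. \tag{16}
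\]

Call \(j\) *inner* if \(J_j^+\subset I\) and \(\rho>2\ell\) on \(J_j^+\). Then \(z\le\ell\) on \(J_j^+\), so Lemma 3(c) applies there with \(\ell=\ell(x)\). Call \(j\) *marginal* if one of \(j-1,j,j+1\) is not inner. Setting \(w^{(m)}=0\) outside \(I_\tau\), let
\[
e_j=\|w^{(m)}\|_{L^2(J_j)},\qquad u_j=[\tilde U]_{J_j^+},
\]
\[
b_j=1\{j\text{ inner}\}\big([\tilde\eta]_{J_j^+}+(1+\varepsilon)\sigma\ell_j\big)+1\{j\text{ marginal}\}\,e_j .
\]

**Lemma 4.** *There is a constant \(\lambda<1\) such that \(e_i\lesssim\sum_j\lambda^{|i-j|}b_j\) for all \(i\). The same bound holds for \(u_i\) if \(i\) is inner.*

**Proof.** Fix \(i\), and put \(t_j=\lambda^{2|i-j|}\), where \(e^{-1/40}\le\lambda<1\). Until the last step, constants do not depend on \(\lambda\). Take a smooth partition of unity \(\phi_j\ge0\), with \(\phi_j\) supported in \(J_j^+\) and \(|\phi_j^{(l)}|\lesssim\ell_j^{-l}\). Put \(\chi=\sum_{j\text{ inner}}t_j\phi_j\) and
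\[
T(x)=\frac1{\ell(x)}\int_{|y-x|\le\ell(x)}|w^{(m)}(y)|\,dy .
\]
Let \(\bar e_j\) be the \(L^2\) norm of \(T+\varepsilon h^m\) on \(J_j\cap\operatorname{supp}\chi\). Write
\[
\mathcal E^2=\sum t_je_j^2,\qquad \bar{\mathcal E}^2=\sum t_j\bar e_j^2,\qquad \mathcal B^2=\sum t_jb_j^2 .
\]

We first show that
\[
\bar{\mathcal E}\lesssim\mathcal E+\mathcal B. \tag{17}
\]
Let \(t(x)=t_j\) on \(J_j\). If \(|y-x|=\alpha\ell(x)\) with \(\alpha<1\), the integral of \(1/\ell\) between \(x\) and \(y\) is at most \(-\log(1-\alpha)\). Hence \(t(x)^{1/2}\lesssim(1-\alpha)^{-1/4}t(y)^{1/2}\). Hölder's inequality with exponents \(3\) and \(3/2\) gives
\[
t^{1/2}T\lesssim\{\mathcal M(|t^{1/2}w^{(m)}|^{3/2})\}^{2/3},
\]
where \(\mathcal M\) is the Hardy–Littlewood maximal operator. Since \(\mathcal M\) is bounded on \(L^{4/3}\) and \(h^m\ell_j^{1/2}\lesssim\sigma\ell_j\), (17) follows.

By (1) and the positivity of \(\tilde G\), \(\int\chi v\,d\tilde\mu\le0\). By Lemma 3(b) and \(h^{2m+1}=\sigma^2h^2\), we get \(\int\chi w\,d\tilde\mu\le C\mathcal B^2\). On the other hand, (15) gives, for arbitrary constants \(c_j\),
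\[
\int\chi w\,d\tilde\mu=\int\frac{w^{(m)}(\chi w)^{(m)}}{\pi_n}+\sum_{j\text{ inner}}t_j\int(\tilde\eta-c_j)(-D)^m(\phi_jw). \tag{18}
\]
By Leibniz's rule and Lemma 3(c), the last sum is \(O(\mathcal B(\mathcal E+\bar{\mathcal E}))\).

If \(j\) is not marginal, then \(\chi=t_j+\sum_{|l-j|\le1}(t_l-t_j)\phi_l\) on \(J_j\). There \(\chi\ge t_j/2\), and \(|\chi^{(l)}|\lesssim(1-\lambda)t_j\ell_j^{-l}\) for \(l\ge1\). So \(J_j\) contributes at least
\[
c\,t_je_j^2-C(1-\lambda)t_je_j\bar e_j
\]
to the first integral on the right of (18). A marginal block contributes at least \(-Ct_je_j\bar e_j\), and for it \(e_j\le b_j\). Altogether,
\[
\mathcal E^2\lesssim(1-\lambda)\mathcal E\bar{\mathcal E}+\mathcal B(\mathcal E+\bar{\mathcal E})+\mathcal B^2 .
\]
Use (17), and fix \(\lambda\) close enough to 1. Then \(e_i\le\mathcal E\lesssim\mathcal B\le\sum_j\lambda^{|i-j|}b_j\). For inner \(i\), (15) gives \(u_i\lesssim e_{i-1}+e_i+e_{i+1}+b_i\). ∎

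A long block contains few atoms, and this forces \(\tilde U\) to be regular on it. We use the classical device of a squared polynomial vanishing at the atoms, which also underlies the moment comparisons of [13].

**Lemma 5.** *In Case I, for every \(j\),*
\[
\|U'\|_{L^1(J_j)}\lesssim\ell_j^{-1/2}\log(e+\ell_j/h)\,u_j+h^k|\tilde\mu|(J_j^+). \tag{19}
\]
*In Case II, if \(J_j^+\subset I\), then*
\[
\ell_j^{m+1/2}\lesssim h^{m+1/2}+u_j . \tag{20}
\]

**Proof.** Rescale the variable so that \(J_j\) has length 1. This multiplies the masses of \(\tilde\mu\) and \(\tilde G\) by \(\ell_j^k\), and changes \(u_j\) into \(u=\ell_j^{-1/2}u_j\). Put \(\delta_0=h/\ell_j\).

If \(\delta_0\) exceeds a small fixed constant, then (20) is trivial, and (19) follows from \(\|\tilde U'\|_{L^1(J_j)}\lesssim u+|\tilde\mu|(J_j)\).

Otherwise \(h<\ell\le z\) on \(J_j\). By (16), the atoms \(\theta_1,\dots,\theta_l\) in \(J_j^+\) satisfy \(2l\le k\). Let \(\omega(\theta)=\prod_i(\theta-\theta_i)^2\). Let \(\psi\ge0\) be a smooth cutoff supported in \(J_j^+\), equal to 1 on a fixed neighbourhood of \(J_j\). For a polynomial \(P\) of degree at most \(k\) with bounded coefficients, integration by parts gives \(|\int\psi P\,d\tilde\mu|\lesssim u\). In particular,
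\[
\int\psi\omega\,d\tilde G=-\int\psi\omega\,d\tilde\mu\lesssim u. \tag{21}
\]
In Case II the left side is at least a constant times \(\ell_j^{k+1}\). This proves (20).

For \(x\in J_j\), not an atom, put \(\zeta(\theta)=(x-\theta)_+^{k-1}/(k-1)!\) and \(\delta=\min(1,\min_i|x-\theta_i|)\). Integration by parts gives \(\tilde U'(x)=\int\psi\zeta\,d\tilde\mu+O(u)\) for almost every \(x\). Let \(P\) be the Hermite interpolant of \(\zeta\) at the doubled nodes \(\theta_i\), with \(P=0\) if \(l=0\). Then
\[
\zeta(\theta)-P(\theta)=\zeta[\theta_1,\theta_1,\dots,\theta_l,\theta_l,\theta]\,\omega(\theta).
\]
Divided differences of \(\zeta\) of order at most \(k-1\) are bounded, so \(P\) has bounded coefficients. If \(2l=k\), the displayed difference vanishes unless the nodes lie on both sides of \(x\). In that event their range is at least \(\delta\), and the recursion for divided differences bounds it by \(C/\delta\).

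Thus \(|\zeta-P|\lesssim\omega/\delta\) in all cases. By (21), \(|\tilde U'(x)|\lesssim u/\delta\). Hence the set where \(\delta\ge\delta_0\) contributes \(O(u\log(e+1/\delta_0))\) to the \(L^1\) norm.

The rest of \(J_j\) is covered by at most \(l\) subintervals \(J\) of length \(4l\delta_0\). On at least half of each, \(\delta\ge\delta_0\). On \(J\), the function \(\tilde U'\) differs from a polynomial of degree less than \(k\) by \(O(\delta_0^{k-1}|\tilde\mu|(J))\). By Remez's inequality,
\[
\|\tilde U'\|_{L^1(J)}\lesssim u+\delta_0^k|\tilde\mu|(J).
\]
Undoing the scaling gives (19). ∎

## 3. Rate of convergence of \(\hat G_n\)

**Theorem 1.** *Assume (A), (B) and (C). There is a constant \(C\), depending only on the family, such that*
\[
\sup_GE\int|p_{\hat G_n}-p_G|\,dx\le Cn^{-k/(2k+1)},\qquad
\sup_GE\int_\Theta|\hat G_n-G|\,d\theta\le Cn^{-1/(2k+1)},
\]
*where \(G\) ranges over all d.f.'s on \(\Theta\). No estimator of \(p_G\) or of \(G\) has a maximal risk of smaller order.*

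**Proof.** We are in Case I. The losses are bounded, so the discarded events are harmless. Fix \(\gamma\in(0,1/4)\) with \(\lambda e^{\gamma/10}<1\), and put \(\alpha_j=(h/\ell_j)^\gamma\).

On a marginal block \(\rho\lesssim\ell_j\). So there are boundedly many marginal blocks of each dyadic length, and \(\sum_{j\text{ marginal}}\alpha_j\lesssim1\). For every block meeting \(N\), we have \(e_j+u_j\lesssim K\sigma\), because \(U\) is a polynomial on each side of \(\Theta\).

Sum (19) over the blocks meeting \(N\), and apply Lemma 4 and (16). We get
\[
\|U'\|_{L^1(N)}\lesssim h^k+h^{-1/2}\sum_j\alpha_ju_j
\lesssim h^k+h^{-1/2}\Big(K\sigma+\sum_{j\text{ inner}}\alpha_j[\tilde\eta]_{J_j^+}\Big).
\]
For inner \(j\), the interval \(J_j^+\) lies in some \(J_{l,i}\) with \(2^lh\asymp\ell_j\), and each \(J_{l,i}\) is used boundedly often. By (11) and \(h^{-1/2}\sigma=h^k\),
\[
\|U'\|_{L^1(N)}\lesssim Kh^k\Big(1+\sum_{l:\,2^lh\lesssim1}2^{-\gamma l}\sum_i\beta(J_{l,i})\Big).
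\]
By (10), each sum over \(i\) has bounded second moment. So the right side has expectation \(O(h^k)\).

Differentiating (5) and using (4), we obtain, for every \(\mu\),
\[
|\Delta_\mu'-aU_\mu'|\lesssim|U_\mu|+\|U_\mu\|_{L^1(N)}\quad\text{on }N, \tag{22}
\]
\[
|\Delta_\mu'(x)|\lesssim\|\theta\mapsto f_\theta(x)\|_{C^m(\Theta)}\|U_\mu\|_{L^1(N)}\quad\text{outside }N. \tag{23}
\]
Together with (C), these give \(\|\Delta'\|_{L^1}\lesssim\|U'\|_{L^1(N)}+K\sigma\), which proves the first bound. The second follows from \(\hat G_n-G=U^{(k)}\) and
\[
\|U^{(k)}\|_{L^1(\Theta)}\lesssim h^{1-k}\|U'\|_{L^1(\Theta)}+h\,|\tilde\mu|(\Theta),
\]
which is obtained by summing over intervals of length about \(h\).

For the lower bounds, fix a nonzero \(\phi\in C_c^\infty(0,1)\). Take disjoint intervals \([\theta_i,\theta_i+h)\) in \(\Theta\), of order \(1/h\) in number. For a small constant \(c\), consider the mixing densities
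\[
|\Theta|^{-1}+c\sum_i\pm\phi^{(m)}\big((\theta-\theta_i)/h\big). \tag{24}
\]
A change of one sign corresponds to \(U_\mu=\pm2ch^m\phi((\cdot-\theta_i)/h)\). By (22), (23) and (C), the \(\chi^2\) distance between the two mixtures is \(O(c^2h^{2k+1})=O(c^2/n)\).

A change of \(l\) signs moves \(G\) in \(L^1\) by an amount of order \(lh^2\). By (22), it moves \(p_G\) in \(L^1\) by at least a constant times \(lh^m\). Assouad's lemma ([12], Chapter 2) now gives lower bounds of order \(h\) and \(h^k\). ∎

**Remark.** Replace \(h\) by \(n^{-1/(2k+2)}\) in (24), and change all the signs. By (4) and (5), the two mixture d.f.'s differ uniformly by \(O(n^{-1/2})\). Yet the mixing d.f.'s and the mixture densities are at \(L^1\) distances of order \(n^{-1/(2k+2)}\) and \(n^{-k/(2k+2)}\). So Theorem 1 cannot be deduced from a root-\(n\) bound on \(P_{\hat G_n}-P_G\), even in the sup norm.

## 4. Limiting distribution of \(\hat G_n(\theta_0)\)

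Let \(W\) be a continuous function on the line. We call \(Y\) a *solution for \(W\)* if
\[
Y(t)=\frac{t^m}{m!}+W(t)+(-D)^m\mathsf v(t)
\]
for some \(\mathsf v\) with \(m\) locally square integrable derivatives, such that \(0\le\mathsf v(t)\le C(1+|t|)\) for some \(C\), and \(Y^{(m)}\) is a positive measure carried by \(\{\mathsf v=0\}\). In particular, \(Y^{(k)}\) is nondecreasing.

**Lemma 6.** *There is at most one solution for a given \(W\).*

**Proof.** Let \(y=\mathsf v_1-\mathsf v_2\) for two solutions. The measure \(y\,(Y_1^{(m)}-Y_2^{(m)})\) is nonpositive, and \(Y_1-Y_2=(-D)^my\). Hence \(\int y^{(m)}(\phi y)^{(m)}\le0\) for every smooth \(\phi\ge0\) of compact support.

Take \(\phi=\psi^{2m}\), where \(0\le\psi\le1\) is supported in \([-2,2]\) and equals 1 on \([-1,1]\). Put \(A_i=\|\psi^iy^{(i)}\|_{L^2[-2,2]}\). Leibniz's rule gives \(A_m\lesssim\sum_{i<m}A_i\). Integration by parts gives \(A_i^2\lesssim A_{i-1}(A_i+A_{i+1})\) for \(0<i<m\). By induction, \(A_i\le\delta A_m+C_\delta A_0\) for these \(i\) and every \(\delta>0\). Hence \(A_m\lesssim A_0\).

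By scaling,
\[
\int_{-T}^T|y^{(m)}|^2\lesssim T^{-2m}\int_{-2T}^{2T}y^2=O(T^{3-2m}).
\]
Since \(m\ge2\), letting \(T\to\infty\) gives \(y^{(m)}=0\). ∎

**Theorem 2.** *For almost every path of a standard two-sided Brownian motion there is a unique solution \(Y\). The variable \(Z_k=Y^{(k)}(0)\) is well defined, symmetric and nondegenerate.*

*Assume (A) and (B). Let \(G\) have a continuous positive density \(g\) near an interior point \(\theta_0\) of \(\Theta\), and let \(p_G(\theta_0)>0\). Then*
\[
n^{1/(2k+1)}\{\hat G_n(\theta_0)-G(\theta_0)\}\ \xrightarrow{d}\
\left\{\frac{p_G(\theta_0)\,g(\theta_0)^{2k-1}}{a(\theta_0)^2}\right\}^{1/(2k+1)}Z_k .
\]

**Proof.** Such families exist for every \(k\), so the existence of \(Y\) will follow from the convergence argument. We are in Case II, and we take \(\theta_0=0\). The letter \(Z\) denotes variables that are \(O_P(1)\) and do not depend on the block.

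*Step 1: bounds near the origin.* By (9), \(\|\tilde U\|_{L^2(I)}\lesssim K\sigma\). So (20) gives \(\ell=O_P(n^{-1/(2m+1)})\), uniformly on compact subsets of the interior of \(I\). Fix a compact neighbourhood \(I_0\) of 0 in that interior. For some \(c>0\), with probability tending to one, every block meeting \(I_0\) is separated from the marginal blocks by at least \(n^c\) blocks.

Choose \(x_j\in J_j\) and a small \(\gamma>0\). Put
\[
y_j=\ell_j/h,\qquad \Gamma_j=(y_j+|x_j|/h)^\gamma .
\]
As in (16), \(\Gamma_j/\Gamma_i\lesssim e^{\gamma|i-j|/5}\). By (10) with \(\nu>1/\gamma\) and a union bound, \(\beta(J_j^+)\le Z\ell_j\Gamma_j\) for all inner \(j\). Since \(p\) is Lipschitz on \(I\), (11) yields
\[
h^{-m-1/2}b_j\le Zy_j\Gamma_j1\{j\text{ inner}\}+Zh^{-1}1\{j\text{ marginal}\}. \tag{25}
\]
For inner \(i\), Lemma 4 and (20) give
\[
y_i^2\lesssim1+h^{-m-1/2}\sum_j\lambda^{|i-j|}b_j .
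\]
Put \(\Lambda_i=\sum_{j\text{ inner}}\lambda^{|i-j|/2}y_j^2\), and sum the last inequality with these weights. If \(J_i\) meets \(I_0\), the marginal terms tend to zero. For small \(\gamma\), the Cauchy–Schwarz inequality then gives
\[
\Lambda_i\le Z\Big(1+\sum_{j\text{ inner}}\lambda^{|i-j|/2}y_j\Gamma_j\Big)\le Z(1+\Lambda_i^{1/2}\Gamma_i).
\]
Hence \(y_i^2\le\Lambda_i\le Z\Gamma_i^2\). It follows that
\[
y_i\le Z(1+|x_i|/h)^\gamma,\qquad e_i\le Zh^{m+1/2}(1+|x_i|/h)^{2\gamma},
\]
the second bound coming from Lemma 4 and (25).

Put \(\mathsf v_n(t)=h^{-2m}w(ht)\). Then \(\mathsf v_n^{(m)}\) is \(O_P(1)\) in \(L^2\) of each bounded interval. The interval in Lemma 3(c) meets \(O(\ell/h)\) blocks, so that lemma gives \(\mathsf v_n(t)\le Z(1+|t|)^{C\gamma}\), where \(C\) depends only on \(k\). Taking \(\gamma\) small, we have
\[
0\le\mathsf v_n(t)\le Z(1+|t|) \tag{26}
\]
for \(ht\) in a fixed neighbourhood of 0. In particular, \(\mathsf v_n\) is tight for locally uniform convergence.

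*Step 2: the noise.* Put
\[
c_n=\frac{\xi(0)}{a(0)}+R(0)-\frac{q(0)}{a(0)^2p(0)},
\]
\[
\eta_n(t)=h^{-m}\{\eta(ht)-c_n\},\qquad U_n(t)=h^{-m}\{\tilde U(ht)-c_n\}.
\]
The local empirical process \(h^{-m}\{\xi(ht)-\xi(0)\}\) converges in law to \(\sqrt{p(0)}\) times a Brownian motion. The remaining contributions in (14) are negligible for bounded \(t\):

- The increments of \(R\) and \(q\) are \(O(\varepsilon h^m)\), by (9) and (13), and \(E_n=o_P(h^m)\).
- The variation of \(a\) and \(\bar p\) contributes \(O(K\sigma h)=o_P(h^m)\).
- The term \(K\sigma|p_n-\bar p|\) has local root mean square \(O_P(\sigma\sqrt{h/L})=o_P(h^m)\).

Thus \(\eta_n\to c_0W\) in law in \(L^2_{\rm loc}\), where \(c_0=\sqrt{p(0)}/|a(0)|\) and \(W\) is a standard Brownian motion.

*Step 3: passage to the limit.* Let \(\nu_n(dt)=h^{-1}\hat G_n(h\,dt)\) and \(\tilde g=g+s^{(m)}\). By (15), (1) and Lemma 3(b),
\[
(-D)^m\mathsf v_n=\pi_n(ht)(U_n-\eta_n),\qquad D^mU_n=\nu_n-\tilde g(ht)\,dt,
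\]
and \(\mathsf v_n\lesssim\varepsilon h\) on the support of \(\nu_n\). Also \(\pi_n(ht)\to\pi_0=a(0)^2p(0)\) and \(\tilde g(ht)\to g(0)\), locally uniformly in probability.

Every subsequence has a further subsequence along which these objects, and the \(O_P(1)\) bounds of Step 1, converge jointly in law. By Skorokhod's representation, we may suppose that the convergence is almost sure. Then \(\mathsf v_n\to\mathsf v\) locally uniformly, \(\mathsf v_n^{(m)}\to\mathsf v^{(m)}\) weakly in \(L^2_{\rm loc}\), and
\[
U_n+g(0)\frac{t^m}{m!}\ \longrightarrow\ Y_0=g(0)\frac{t^m}{m!}+c_0W+(-D)^m\mathsf v/\pi_0
\]
as distributions. The positive measures \(\nu_n\) converge vaguely to \(Y_0^{(m)}\), which is therefore positive and carried by \(\{\mathsf v=0\}\). By (26), \(\mathsf v\) is nonnegative and grows at most linearly.

Let \(\alpha=(c_0/g(0))^{2/(2k+1)}\). Then \(Y(t)=Y_0(\alpha t)/(g(0)\alpha^m)\) is a solution for the Brownian motion \(\alpha^{-1/2}W(\alpha t)\). By Lemma 6, two conditionally independent copies of \(Y\) given this motion coincide. So \(Y\) is almost surely a measurable function of the motion, and its law depends neither on the subsequence nor on the family.

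By uniqueness and the stationarity of Brownian increments, \(Y^{(k)}(t)-t\) is stationary. It has countably many jumps, so almost surely it has none at 0. The reflection \(Y(t)\mapsto(-1)^mY(-t)\) shows that \(Z_k\) is symmetric. If \(Z_k\) were constant, then \(Y^{(m)}\) would be Lebesgue measure. This would force \(\mathsf v=0\) and make the Brownian path a polynomial, which is impossible.

Finally, the nondecreasing functions \(U_n^{(k)}(t)+\int_0^t\tilde g(hx)\,dx\) converge to \(Y_0^{(k)}\) as distributions, and hence at the continuity point 0. Since \(s^{(k)}(0)=o_P(h)\),
\[
h^{-1}\{\hat G_n(0)-G(0)\}=U_n^{(k)}(0)+o_P(1)\ \xrightarrow{d}\ g(0)\,\alpha\,Z_k .
\]
The factor \(g(0)\alpha\) equals \(\{c_0^2\,g(0)^{2k-1}\}^{1/(2k+1)}\), as asserted. ∎
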